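\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\vect}{\operatorname{Vec}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\clip}{\operatorname{clip}}

\title{Exact ReLU replay of binary affine refinement cascades:\\
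a rank criterion and an iterated-logarithm gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary affine refinement cascade can be evaluated from the inside out by a
ReLU network of fixed width and linear depth. We ask for which matrix masks
the states of the cascade can also be produced in the opposite order at the
same cost. We prove that this is possible for all continuous piecewise linear
data if and only if all sufficiently long products of the two transition
matrices have the same rank.

When the criterion fails, one fixed forcing profile requires depth
$\Omega(n\log^{(N)}n)$ for $n$ levels at every fixed width $N$, where
$\log^{(N)}$ is the $N$-fold iterated logarithm. If exponentially many digit
words give products of nonminimal rank, the required depth is
$\Omega(n^{1+1/N})$. These bounds are unconditional and allow arbitrary real
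weights. The proof shows that bounded width confines one of the states to a
small family of affine subspaces, and constructs a forcing profile under which
the cascade escapes from every such family.

For masks having a vanishing product, we obtain a complete trichotomy. The
worst-case depth at large fixed width $N$ has order $n$, or
$n\log^{(\Theta(N))}n$, or $n^{1+\Theta(1/N)}$, and all three cases occur.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Refinement iterates of continuous piecewise linear (CPwL) functions can have
exponentially many pieces, yet they are realized exactly by ReLU networks of
fixed width and linear depth. This was proved for scalar homogeneous
refinement by Daubechies et al.\ \cite{source}. Gantumur and Bolorkhuu
\cite{fold} treated the general binary affine operator
\[
  (Wf)(t)=\sum_{j=0}^{L}A_jf(2t-j)+B(t),
  \qquad A_j\in\R^{p\times p},
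\]
with a seed $\gamma$ and a forcing profile $B$ that are CPwL and supported in
$[0,L]$. We call $(\gamma,B)$ the \emph{data}.

Their construction has a definite direction. Let $G_m$ be the vectorization
of $W^m\gamma$ on $[0,1]$, let $G_m^\#(x)=(G_m(x),G_m(1-x))$ be its reflected
double, and let $\tau(x)=\min\{2x,2-2x\}$. The \emph{states} of the $n$-level
cascade are
\[
  U_j(x):=G_{n-j}^\#(\tau^j(x)),
  \qquad j=0,\ldots,n.
\]
The network of \cite{fold} produces them in the order $U_n,\ldots,U_0$. To do
so, it runs the tent orbit backward, using the residual memory controller of
\cite{memory}. A fixed number of real coordinates is therefore enough to undo
arbitrarily many folds.

It is natural to ask whether the cascade itself can be undone in the same way.
\emph{For which masks can a network of fixed width and linear depth produce the
states in the order $U_0,\ldots,U_n$?} This is the order of the residual orbit,
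and also the order in which a backpropagation pass visits the states.

If both transition matrices are invertible, one can solve the recursion
backward. A singular transition matrix erases part of the state. Since every
state is a function of the single real number $x$, no information is lost by a
network that keeps its input. The issue is the time needed to rebuild what was
erased.

\subsection{Main results}

We say that a ReLU network with input $x\in[0,1]$ \emph{emits} the functions
$f_0,\ldots,f_n$ if there are hidden layers $\lambda_0<\cdots<\lambda_n$ such
that $f_j(x)$ is a fixed affine function of the activations in layer
$\lambda_j$. The \emph{replay depth} $\dep_N(n)$ is the least depth of a
network of width at most $N$ that emits $U_0,\ldots,U_n$. It is infinite if no
such network exists. The weights are arbitrary real numbers and may depend on
the layer and on $n$.

Let $T_0,T_1$ be the transition matrices of the mask, recalled in
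Section~\ref{sec:prelim}.

\begin{theorem}[Rank criterion]
\label{thm:criterion}
For a given mask and window $[0,L]$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item For all data there is a width $N$ such that $\dep_N(n)=O(n)$.
\item All sufficiently long products of $T_0$ and $T_1$ have the same rank.
\end{enumerate}
\end{theorem}

Condition (b) can be checked on finitely many products
(Lemma~\ref{lem:test}). For a nonzero scalar mask it is equivalent to
$A_0A_L\ne0$ (Corollary~\ref{cor:scalar}).

For a binary word $w=q_1\cdots q_k$, put $T_w=T_{q_1}\cdots T_{q_k}$, and let
$r:=\min_w\rank T_w$. Call $w$ \emph{transient} if $\rank T_w>r$, and let
$g(\ell)$ count the transient words of length at most $\ell$. Condition (b)
says that $g$ is bounded. In general, $g$ is either polynomially bounded or
grows exponentially (Lemma~\ref{lem:growth}). Write
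$\lg t=\max\{1,\log_2t\}$, and let $\lg^{(N)}$ be its $N$-fold iterate.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Suppose that $g$ is unbounded. There are a CPwL forcing profile $B$ and a
constant $c>0$, depending only on the mask and window, such that for every seed
and all $N,n\ge1$,
\begin{equation}
\label{eq:lower-log}
  \dep_N(n)\ge\frac cN\,n\lg^{(N)}n .
\end{equation}
If $g$ grows exponentially, then moreover
\begin{equation}
\label{eq:lower-power}
  \dep_N(n)\ge\frac cN\,n^{1+1/N}.
\end{equation}
\end{theorem}

\begin{theorem}[Upper bounds]
\label{thm:upper}
For every mask and all data, there is an integer $C$ such that for all
$h,n\ge1$,
\begin{equation}
\label{eq:upper-power}
  \dep_{Ch}(n)\le Ch\,n^{1+1/h}.
\end{equation}
If $r=0$ and $g$ is polynomially bounded, then moreover
\begin{equation}
\label{eq:upper-log}
  \dep_{Ch}(n)\le Cn\bigl(h+\lg^{(h)}n\bigr).
\end{equation}
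\end{theorem}

Thus, at large fixed width $N$ and for the worst data, we have the following
orders.
\[
\begin{array}{l|l}
\text{transient words}&\text{replay depth}\\ \hline
\text{finitely many}&n\rule{0pt}{2.6ex}\\
\text{unbounded polynomial growth, }r=0&n\lg^{(\Theta(N))}n\\
\text{exponential growth}&n^{1+\Theta(1/N)}
\end{array}
\]
The table covers every mask except those with unbounded polynomial growth and
$r>0$. For these masks, we prove that the depth is superlinear but do not
determine its order.

\subsection{Contribution and relation to earlier work}

Fixed-width, linear-depth realization is now known for nonstationary masks
\cite{liwang} and for affine lattice refinement in every dimension
\cite{atlas,period}. The depth lower bounds in \cite{liwang,atlas} count affine
pieces. Such a count cannot give a superlinear bound here, since each $U_j$ has
$O(2^n)$ pieces. The controllers of \cite{memory,fold,atlas,period} reverse the
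residual orbit, and \cite{period} determines how many memory coordinates a
continuous injective product lift needs for this purpose. We instead reverse
the states carried over that orbit.

Reversal by stored checkpoints is classical \cite{chandra,griewank}, and
\eqref{eq:upper-power} is an implementation of that method. The optimality
results of \cite{gw} compare schedules that store and recompute whole states.
Frank and Ammer \cite{frank} prove lower bounds for reversible simulation
relative to an oracle, and MacKay et al.\ \cite{mackay} discuss the obstruction
caused by forgetting in finite-precision recurrent networks.
Theorem~\ref{thm:lower} places no restriction on how a network encodes
information in its real activations.

The new contribution is the classification of masks, including the
intermediate iterated-logarithm regime. It rests on three mechanisms.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
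\item \emph{Local inversion.} At eventually constant rank, boundedly many
digits locate the state in an affine subspace on which both transition
matrices are injective. The fan switch of \cite{fold} joins the resulting local
inverses.
\item \emph{Forced affine relations.} Among $N+1$ states emitted at width $N$,
one is an affine function of its predecessors. The number of possible relations
is controlled by the elapsed depth.
\item \emph{Escape by marker forcing.} A suitable forcing profile turns
transient words into distinct affine subspaces. This lets us choose an input
that violates every available relation.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} sets up the cascade and studies transient words.
Section~\ref{sec:positive} constructs linear-depth replay at constant rank.
Sections~\ref{sec:escape} and~\ref{sec:lower} prove the lower bounds and
complete the rank criterion. Section~\ref{sec:upper} proves the upper bounds,
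and Section~\ref{sec:examples} treats scalar masks and examples.
Appendix~\ref{app:compile} converts the programs of Section~\ref{sec:upper}
into exact networks.

\section{Binary cascades and transient words}
\label{sec:prelim}

\subsection{Conventions and vectorized recursion}

Networks are fully connected, without skip connections, and use
$\sigma(t)=\max\{t,0\}$. The depth is the number of hidden layers, and the width
is the largest size of a hidden layer. A signed quantity is carried by the two
channels $\sigma(\pm t)$. Lipschitz constants refer to the max norm. A
\emph{flat} is a nonempty affine subspace. A \emph{factor} of a word is a block
of consecutive letters.

Set $E=(\R^p)^L$ and $D=pL$. For $x\in[0,1]$, let
$(\vect f)(x)=(f(x+k))_{k=0}^{L-1}$, and put $G_m=\vect(W^m\gamma)$ and
$b=\vect B$. Every CPwL map $b:[0,1]\to E$ with $b(0)=b(1)=0$ arises from a
forcing profile. With $A_j=0$ for $j\notin\{0,\ldots,L\}$, define
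\[
  (T_qv)_k=\sum_{i=0}^{L-1}A_{q+2k-i}v_i,
  \qquad
  \psi_q(y)=\frac{y+q}2,
  \qquad q\in\{0,1\}.
\]
Substitution in the definition of $W$ gives the cascade identity
\begin{equation}
\label{eq:cascade}
  G_{m+1}(\psi_qy)=T_qG_m(y)+b(\psi_qy),
  \qquad y\in[0,1].
\end{equation}

On $[0,1]\times E$, let $\Theta_q(y,v)=(\psi_qy,\,T_qv+b(\psi_qy))$. For a word
$w$, define $\psi_w$ and $\Theta_w$ by composition in the same order as $T_w$,
and put $I_w=\psi_w([0,1])$. Then
\begin{equation}
\label{eq:Theta}
  \Theta_w(y,v)=(\psi_wy,\,T_wv+\beta_w(y)),
  \qquad
  \beta_w(y)=\sum_{\substack{w=w'w''\\ |w''|\ge1}}T_{w'}\,b(\psi_{w''}y).
\end{equation}
By \eqref{eq:cascade}, $\Theta_w$ maps the graph of $G_m$ into the graph of
$G_{m+|w|}$. Since $\tau(\psi_0y)=y$, $\tau(\psi_1y)=1-y$, and
$\tau(1-y)=\tau(y)$, we also have
\begin{equation}
\label{eq:tent}
  \tau^{|w|}(\psi_wy)=
  \begin{cases}
    y,&w\text{ is empty or ends in }0,\\
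    1-y,&w\text{ ends in }1.
  \end{cases}
\end{equation}

\subsection{Growth of the transient words}

Let $S_q=\bigwedge^{r+1}T_q$ act on $Y=\bigwedge^{r+1}E$, and put
$\delta=\dim Y\le2^D$. A word $w$ is transient exactly when $S_w\ne0$. Every
factor of a transient word is transient.

\begin{lemma}[Finite test]
\label{lem:test}
Condition \textup{(b)} of Theorem~\ref{thm:criterion} holds if and only if $g$
is bounded, and if and only if all products of lengths $2^D$ and $2^{D+1}$ have
one common rank.
\end{lemma}

\begin{proof}
Every extension of a word of rank $r$ has rank $r$, which gives the first
equivalence. Let $Y_k=\sum_{|w|=k}\Ran S_w$. Then
$Y_{k+1}=S_0Y_k+S_1Y_k\subset Y_k$, so this sequence is constant for
$k\ge\delta$. If $g$ is bounded, then $Y_\delta=0$, and all products of length
at least $2^D$ have rank $r$.

Conversely, suppose that the products of the two stated lengths have rank
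$\rho$. By induction, the Frobenius inequality
$\rank(PQR)\ge\rank(PQ)+\rank(QR)-\rank Q$ gives rank $\rho$ at every length
that is a positive multiple of $2^D$. Hence $\rho=r$ and $g$ is bounded.
\end{proof}

The next proof uses the standard connecting-word argument for irreducible
families of matrices.

\begin{lemma}[Growth alternative]
\label{lem:growth}
Exactly one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item There are $c,\varepsilon>0$ such that $g(\ell)\ge c\,2^{\varepsilon\ell}$
for all $\ell$.
\item There are positive integers $\pi,J$ such that each transient word
$q_1\cdots q_k$ has at most $J$ indices $i\le k-\pi$ with $q_{i+\pi}\ne q_i$.
In this case $g(\ell)=O(\ell^{J+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\delta\ge1$. Put $S_0,S_1$ in a common block triangular form
whose diagonal pairs have no nontrivial invariant subspace. Let $\cT_a$ be the
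set of words whose product is nonzero in the $a$-th diagonal block. These words
are transient, and $\cT_a$ is closed under taking factors.

If $u,u'\in\cT_a$, then $uwu'\in\cT_a$ for some $w$ with $|w|<\delta$. Indeed,
within the block, the spaces $\sum_{|w|\le k}\Ran S_{wu'}$ increase strictly
with $k$ until they fill the block, and $S_u$ does not annihilate the whole
block.

Suppose that some $\cT_a$ has $M>\delta$ words of one length $k$. Every
$m$-tuple of them can be connected into a word of $\cT_a$ of length at most
$m(k+\delta)$. This word and the lengths of the connectors determine the tuple.
Thus $g(m(k+\delta))\ge(M/\delta)^m$, which gives (i).

Otherwise, each $\cT_a$ has at most $\delta$ words of each length. There are
then at most $\delta$ one-sided infinite sequences with all factors in $\cT_a$.
They form a shift-invariant set, so each is eventually periodic with period at
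most $\delta$. By repeated connection, every nonempty $u\in\cT_a$ occurs
infinitely often in such a sequence. Hence $u$ has period $\pi:=\delta!$.

Expanding a nonzero block triangular product shows that a transient word is a
concatenation of at most $\delta$ words from the sets $\cT_a$, separated by
single letters. We may therefore take $J=2\delta\pi$. A binary word is
determined by its length, its first $\pi$ letters, and the indices in (ii).
This gives the polynomial bound, which excludes (i).
\end{proof}

\section{Replay at constant rank}
\label{sec:positive}

We recall the fan switch of \cite[Appendix~B]{fold} in the form needed here.

\begin{lemma}[Fan switch]
\label{lem:fan}
Let $0=t_0<\cdots<t_M=1$, and let $F_1,\ldots,F_M:[0,1]\to\R^d$ be
$K$-Lipschitz, with $F_i(t_i)=F_{i+1}(t_i)$ for $1\le i<M$. There is a ReLU
module sending $(y,F_1(y),\ldots,F_M(y))$ to $F_i(y)$ for $y\in[t_{i-1},t_i]$.
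Its architecture depends only on $M$ and $d$, and its coefficients are
$O(1+K)$.
\end{lemma}

\begin{proof}
Let $\phi(t,a)=-a+\sigma(a-Kt)-\sigma(-a-Kt)$. When $|a|\le K|t|$, this equals
$a$ for $t\le0$ and $-a$ for $t\ge0$. Applied coordinatewise,
$\frac12(F_1+F_2)+\phi\bigl(y-t_1,\frac12(F_1-F_2)\bigr)$ therefore equals $F_1$
to the left of $t_1$ and $F_2$ to the right. The joined curve is again
$K$-Lipschitz. Repeat with $F_3,\ldots,F_M$.
\end{proof}

\begin{proposition}[Linear-depth replay]
\label{prop:positive}
If $g$ is bounded, then for all data the states $U_0,\ldots,U_n$ are emitted at
fixed width and depth $O(n)$, with coefficients growing at most exponentially
in $n$.
\end{proposition}

\begin{proof}
Choose $k$ such that all words of length at least $k$ have rank $r$. By
\cite[Theorem~5.2]{fold}, $G_n$ has a realization of fixed width and depth
$O(n)$ with exponentially bounded coefficients. Two copies give $U_0$, and we
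carry $x$ alongside them. The states $U_j$ with $n-j<k$ are fixed CPwL functions
of $\tau^j(x)$. It remains to construct, for $m\ge k$, a module of fixed
architecture performing
\[
  \bigl(x,G_{m+1}^\#(x)\bigr)\longmapsto\bigl(y,G_m^\#(y)\bigr),
  \qquad y=\tau(x).
\]

By \eqref{eq:cascade}, the vector $G_{m+1}^\#(x)-(b(x),b(1-x))$ equals
\[
  \bigl(T_0G_m(y),\,T_1G_m(1-y)\bigr)
\]
for $x\le\frac12$, and equals the same pair with its entries swapped for
$x\ge\frac12$. Lemma~\ref{lem:fan}, applied to this vector and its swap,
produces the displayed pair for all $x$. It now suffices to recover $G_m(y)$
from $(y,T_qG_m(y))$, for $q=0,1$ and all $y\in[0,1]$.

Let $F=\vect(W^k0)$, which is a fixed CPwL function. For $|w|=k$, formula
\eqref{eq:Theta} gives
\[
  G_m(y)-F(y)\in\Ran T_w,
  \qquad y\in I_w.
\]
Since $\rank T_{qw}=\rank T_w$, there is a linear map $R_{q,w}$ such that
$R_{q,w}T_q$ is the identity on $\Ran T_w$. The candidate
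\[
  F(y)+R_{q,w}\bigl(T_qG_m(y)-T_qF(y)\bigr)
\]
is defined on $[0,1]$ and equals $G_m(y)$ on the closed interval $I_w$.
Neighboring candidates thus agree at their common endpoint, and
Lemma~\ref{lem:fan} joins the $2^k$ candidates into $G_m(y)$. Finally, the
estimate $\Lip(G_{m+1})\le2\max_q\|T_q\|\Lip(G_m)+\Lip(b)$ bounds all switching
scales exponentially.
\end{proof}

\section{Marker forcing and escape from flats}
\label{sec:escape}

Throughout this section and the next, $g$ is unbounded. We construct a forcing
profile for which $O(\ell)$ cascade steps suffice to escape from any family of
fewer than $g(\ell)$ flats of dimension at most $r+1$.

\subsection{The forcing profile}

Fix a word $z$ that ends in $0$ and has $\rank T_z=r$. Put $s=(r+1)^2$, and
choose distinct words $z_0,\ldots,z_s$ of a common length $m_0$, each containing
$z$ as a factor. Define the \emph{markers}
\[
  c_\nu:=0^{m_0+1}\,1\,z_\nu\,1,
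  \qquad\nu=0,\ldots,s.
\]
Each marker has rank $r$. Markers do not overlap: no nonempty proper suffix of
one is a prefix of another, or of itself. Indeed, such a suffix ends in $1$, so
it would have to begin with $0^{m_0+1}$, and this factor occurs only at the
start of a marker.

Let $\chi_\nu$ be the hat function given by $\chi_\nu(\psi_{c_\nu}y)=\tau(y)$ on
$I_{c_\nu}$ and by zero elsewhere. For vectors $e_1,\ldots,e_s\in E$ to be chosen
below, set
\begin{equation}
\label{eq:forcing}
  b:=\sum_{\nu=1}^s\chi_\nu e_\nu .
\end{equation}
The marker $c_0$ carries no forcing. We have $b(0)=b(1)=0$. With
$\kappa:=|c_0|+1$, the function $b$ is affine on every dyadic interval of length
$2^{-\kappa}$. By \eqref{eq:Theta}, so is every $\beta_w$.

For a word $u$ and $1\le\nu\le s$, define an affine map of $\R\times E$ by
\[
  \Phi_{u,\nu}(y,v):=
  \bigl(\psi_{uc_\nu1}y,\;T_{uc_\nu1}v+(1-y)T_ue_\nu\bigr).
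\]
Call $u$ \emph{quiet} if none of $c_1,\ldots,c_s$ is a factor of $u$. Transient
words are quiet, because they do not contain $z$. The words $c_0w$ with
$w\in\{01,11\}^k$ are also quiet, because markers do not overlap and $w$ does not
contain $00$. Finally, put
\[
  H:=\R\times\Ran T_{c_0},
  \qquad\dim H=r+1.
\]

\begin{lemma}[Marker steps]
\label{lem:marker}
The map $\Theta_{c_0}$ takes values in $H$. If $u$ is quiet, then
$\Theta_{uc_\nu1}=\Phi_{u,\nu}$ on $[0,1]\times E$. Every $\Phi_{u,\nu}$ is
injective on $H$, and it maps $H$ onto $H$ when $u$ begins with $c_0$.
\end{lemma}

\begin{proof}
A term $b(\psi_{w''}y)$ in \eqref{eq:Theta} vanishes unless, for some
$\mu\ge1$, one of the words $w''$ and $c_\mu$ is a prefix of the other. No
nonempty suffix of $c_0$ has this property. Hence $\beta_{c_0}=0$, which proves
the first assertion.

Consider a suffix of $uc_\nu1$ with this property. It cannot start inside $u$,
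since $u$ is quiet and markers do not overlap. It cannot start strictly inside
$c_\nu$, again because markers do not overlap. It cannot be the final letter
$1$, since markers begin with $0$. Thus it is $c_\nu1$, and its contribution is
$\tau(\psi_1y)T_ue_\nu=(1-y)T_ue_\nu$.

By minimality of $r$, every $T_w$ is injective on $\Ran T_{c_0}$. Hence
$\Phi_{u,\nu}$ is injective on $H$. If $u$ begins with $c_0$, its image lies in
$H$, and equality follows by dimension.
\end{proof}

\subsection{Generic separation of flats}

Call a flat in $\R\times E$ \emph{vertical} if its first coordinate is constant.

\begin{lemma}[Separation]
\label{lem:separation}
The vectors $e_1,\ldots,e_s$ can be chosen with the following property. For
every nonvertical flat $Z\subset H$, there is $\nu\in\{1,\ldots,s\}$ such that
the flats $\Phi_{u,\nu}(Z)$ are pairwise distinct as $u$ ranges over the words
with $\rank T_u\ge\dim Z$.
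\end{lemma}

\begin{proof}
Every nonvertical flat in $H$ has the form
\[
  Z_\theta=\bigl\{(y,\,f_0+yf_1+v):y\in\R,\
  v\in\operatorname{span}(f_2,\ldots,f_{r+1})\bigr\},
\]
where $\theta=(f_0,\ldots,f_{r+1})\in(\Ran T_{c_0})^{r+2}$. This parameter space
has dimension $r(r+2)=s-1$.

Fix $\theta$, $\nu$, and words $u\ne u'$. We claim that the vectors $e_\nu$
satisfying
\begin{equation}
\label{eq:collision}
  \rank T_u\ge\dim Z_\theta
  \qquad\text{and}\qquad
  \Phi_{u,\nu}(Z_\theta)=\Phi_{u',\nu}(Z_\theta)
\end{equation}
lie in a proper flat of $E$.

The number $\zeta=\psi_{c_\nu1}(1)$ is a dyadic rational in $(0,1)$. The
terminating binary expansion of $\psi_u\zeta$ consists of $u$ followed by that
of $\zeta$, so $\psi_u\zeta\ne\psi_{u'}\zeta$. Compare the slices of the two
image flats over the first coordinate $\psi_{u'}\zeta$. For $u'$, the slice
comes from $y=1$ and does not depend on $e_\nu$. For $u$, it comes from some
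$y_*\ne1$ and has the form
\[
  Q+(1-y_*)T_ue_\nu,
\]
where the flat $Q\subset E$ does not depend on $e_\nu$ and
$\dim Q\le\dim Z_\theta-1$. If $e_\nu$ and $\tilde e_\nu$ both satisfy
\eqref{eq:collision}, then $T_u(e_\nu-\tilde e_\nu)$ lies in the direction space
of $Q$. Since $\dim Q<\rank T_u$, this proves the claim.

Now fix a pair $u_\nu\ne u'_\nu$ for each $\nu$. The set of
$(\theta,e_1,\ldots,e_s)$ satisfying all $s$ corresponding conditions
\eqref{eq:collision} is semialgebraic, and its fibers over $\theta$ have
dimension at most $s(D-1)$. Its dimension is therefore at most
$(s-1)+s(D-1)<sD$. Projection does not increase semialgebraic dimension
\cite{bcr}, so its projection to $E^s$ has measure zero. There are countably
many choices of the pairs. Any $(e_1,\ldots,e_s)$ outside the union of these
null sets has the required property.
\end{proof}

We fix such vectors, and let $B$ be the forcing profile with vectorization
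\eqref{eq:forcing}.

\subsection{Quantitative escape}

We first work inside $H$. The induction on dimension is in the spirit of the
escape from subvarieties of Eskin, Mozes, and Oh \cite{emo}. Here we need a word
whose length is logarithmic in the number of flats.

\begin{lemma}[Escape inside $H$]
\label{lem:inner}
There is a constant $C$ with the following property. Let $k\ge1$, let $\cF$ be a
family of fewer than $2^k$ proper flats of $H$, and let $P\in[0,1]\times E$. For
every integer $m\ge Ck$, there is a word $\omega$ of length $m$ such that
$\Theta_\omega P\in H\setminus\bigcup\cF$.
\end{lemma}

\begin{proof}
We prove the statement for flats of dimension at most $d$, with a constant
$C_d$, by induction on $d=-1,0,\ldots,r$. For $d=-1$ the family is empty, and any
word beginning with $c_0$ will do.

Let $d\ge0$. Consider the $s2^k$ affine bijections of $H$ given by
\[
  \Phi_{c_0w,\nu},
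  \qquad w\in\{01,11\}^k,\quad1\le\nu\le s.
\]
By Lemma~\ref{lem:marker}, they are induced by words of the common length
$m'=2k+2|c_0|+1$. Let $\cF'$ be the set of preimages in $H$ of members of $\cF$
under these maps. Let $\cF''$ be the set of nonempty intersections of two
distinct members of $\cF'$. Its members have dimension at most $d-1$, and
\[
  |\cF''|<s^22^{4k}\le2^{(4+2s)k}.
\]
Take $C_d=(4+2s)C_{d-1}+2|c_0|+3$. The induction hypothesis gives a word
$\omega'$ of length $m-m'$ with
$P':=\Theta_{\omega'}P\in H\setminus\bigcup\cF''$. Thus $P'$ belongs to at most
one member of $\cF'$. It remains to find one of the above maps $\Phi$ with
$\Phi P'\notin\bigcup\cF$, since we can then prepend its word to $\omega'$.

If $P'$ belongs to no member of $\cF'$, every $\Phi$ works. Otherwise, let $Z_0$
be the unique member containing it. For some $\nu$, the $2^k$ flats
$\Phi_{c_0w,\nu}(Z_0)$ are distinct. If $Z_0$ is vertical, this follows from
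their first coordinates. If it is not, this follows from
Lemma~\ref{lem:separation}, since $\rank T_{c_0w}=r\ge\dim Z_0$. We can therefore
choose $\Phi$ with $\Phi(Z_0)\notin\cF$. If $\Phi P'$ belonged to some
$Z\in\cF$, uniqueness would give $(\Phi|_H)^{-1}(Z)=Z_0$, and hence
$Z=\Phi(Z_0)$. This is a contradiction.
\end{proof}

\begin{proposition}[Escape along a transient word]
\label{prop:escape}
There is an integer $C_*$ with the following property. Let $\ell\ge1$, and let
$\cF$ be a family of fewer than $g(\ell)$ flats in $\R\times E$, each of
dimension at most $r+1$. For every $P\in[0,1]\times E$, there is a word $\omega$
of length exactly $C_*\ell$ such that $\Theta_\omega P\notin\bigcup\cF$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:separation} to $Z=H$. The words with $\rank T_u\ge\dim H$
are precisely the transient ones. Hence there are $\nu$ and a transient word $u$
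with $|u|\le\ell$ such that $\Phi_{u,\nu}(H)\notin\cF$. This flat has dimension
$r+1$, so it is not contained in any member of $\cF$.

Consequently, each set $H\cap\Phi_{u,\nu}^{-1}(Z)$ with $Z\in\cF$ is empty or a
proper flat of $H$. There are fewer than $g(\ell)<2^{\ell+1}$ such sets. For
$C_*$ large enough, Lemma~\ref{lem:inner} gives a word $\omega'$ of length
$C_*\ell-|uc_\nu1|$ such that $\Theta_{\omega'}P$ lies in $H$ and avoids all of
them. Since $u$ is quiet, the word $\omega=uc_\nu1\omega'$ has the required
property.
\end{proof}

\section{Depth lower bounds}
\label{sec:lower}

\subsection{Affine relations forced by bounded width}

The next lemma contains everything that we use about networks in the lower
bounds.

\begin{lemma}[Forced relation]
\label{lem:relation}
Suppose that a network of width at most $N$ and depth $\Delta$ emits
$f_0,\ldots,f_n$. Put $K=\lceil2\Delta/n\rceil$, so that $K\le3\Delta/n$. There
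is an index $j_0\le n/2$ with the following property. For any integers
$0=d_0<\cdots<d_N\le n/2$, there are sets $\cA_0,\ldots,\cA_N$ of affine maps
with $|\cA_i|\le2^{NKd_i}$, such that every $x\in[0,1]$ satisfies
\begin{equation}
\label{eq:relation}
  f_{j_0+d_i}(x)=A\bigl(f_{j_0+d_0}(x),\ldots,f_{j_0+d_{i-1}}(x)\bigr)
\end{equation}
for some $i\in\{0,\ldots,N\}$ and some $A\in\cA_i$. For $i=0$, the map $A$ is a
constant.
\end{lemma}

\begin{proof}
The bound on $K$ follows from $\Delta>n$. Choose $j_0$ to maximize
$\lambda_j-Kj$. Then $\lambda_{j_0}-Kj_0\ge\lambda_0>0$, so
$j_0\le\Delta/K\le n/2$. Maximality also gives
$\lambda_{j_0+d}-\lambda_{j_0}\le Kd$.

Fix $x$, and let $X\in\R^N$ be the vector of activations in layer
$\lambda_{j_0}$, padded with zeros if necessary. Record which neurons are active
in layers $\lambda_{j_0}+1,\ldots,\lambda_{j_0+d_i}$. There are at most
$2^{NKd_i}$ such patterns. The pattern determines matrices $M_a$ and vectors
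$m_a$ with
\[
  f_{j_0+d_a}(x)=M_aX+m_a,
  \qquad a=0,\ldots,i.
\]

Let $V_i\subset\R^N$ be the span of the rows of $M_0,\ldots,M_i$, and put
$V_{-1}=0$. The $N+1$ inclusions $V_{-1}\subset V_0\subset\cdots\subset V_N$
cannot all be strict. If $V_i=V_{i-1}$, then $M_i=\sum_{a<i}R_aM_a$ for some
matrices $R_a$, and this gives \eqref{eq:relation}. We form $\cA_i$ by choosing
one such relation for each pattern through layer $\lambda_{j_0+d_i}$ that has
$V_i=V_{i-1}$.
\end{proof}

\subsection{An input violating every relation}

Consider a network of width at most $N$ and depth $\Delta$ that emits the states
for the forcing \eqref{eq:forcing} and any seed. It also emits their first
halves $f_j=G_{n-j}\circ\tau^j$. Take $K$ and $j_0$ from
Lemma~\ref{lem:relation}. Starting with $d_0=0$, define
\begin{equation}
\label{eq:scales}
  \ell_i:=\min\bigl\{\ell\ge1:g(\ell)>2^{(NK+1)d_i+\kappa}\bigr\},
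  \qquad
  d_{i+1}:=d_i+C_*\ell_i+|z|.
\end{equation}

\begin{proposition}[Scale bound]
\label{prop:scales}
We have $d_{N+1}>n/2$.
\end{proposition}

\begin{proof}
Suppose that $d_{N+1}\le n/2$. For words $\omega_i$ of lengths $C_*\ell_i$, to
be chosen below, set
\[
  \xi_{N+1}=0,
  \qquad
  \xi_i=\psi_{\omega_iz}(\xi_{i+1})\quad(0\le i\le N),
  \qquad
  x=2^{-j_0}\xi_0.
\]
For $0\le i\le N+1$, put $v_i=G_{n-j_0-d_i}(\xi_i)$ and $P_i=(\xi_i,v_i)$. Then
$P_i=\Theta_{\omega_i}\Theta_zP_{i+1}$. Since $z$ ends in $0$, identity
\eqref{eq:tent} gives $f_{j_0+d_i}(x)=v_i$.

Suppose that \eqref{eq:relation} holds at index $i$. For $a<i$, formula
\eqref{eq:Theta} gives
\[
  v_a=T_wv_i+\beta_w(\xi_i),
  \qquad w=\omega_az\cdots\omega_{i-1}z.
\]
Each of these matrices $T_w$ has $T_z$ as a right factor. Each $\beta_w$ is
affine on a dyadic interval $I$ of length $2^{-\kappa}$ containing $\xi_i$.
Substitution in \eqref{eq:relation} therefore yields
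\[
  v_i=\Psi T_zv_i+\alpha(\xi_i),
\]
with $\Psi$ linear and $\alpha$ affine. Both are determined by $A$, by $I$, and
by the word $\omega_0z\cdots\omega_{i-1}z$ of length $d_i$. Thus $P_i$ lies in
the flat
\[
  \bigl\{(\xi,\,\alpha(\xi)+v):\xi\in\R,\ v\in\Ran(\Psi T_z)\bigr\},
\]
which has dimension at most $r+1$.

Let $\cF_i$ collect these flats over all choices of the map, the interval, and
the word. This family does not depend on the words that we eventually choose,
and
\[
  |\cF_i|\le2^{NKd_i}\cdot2^\kappa\cdot2^{d_i}<g(\ell_i).
\]
The point $P_{N+1}$ is fixed. Apply Proposition~\ref{prop:escape} to
$\Theta_zP_{i+1}$ for $i=N,N-1,\ldots,0$, and choose $\omega_i$ so that
$P_i\notin\bigcup\cF_i$. Each choice leaves $P_{i+1},\ldots,P_{N+1}$ unchanged.
The resulting input $x$ satisfies none of the relations \eqref{eq:relation},
contradicting Lemma~\ref{lem:relation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
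Below, $C$ is a sufficiently large integer depending only on the mask and
window. By \eqref{eq:scales}, we have $d_1\le C$.

There are transient words of every length, so $g(\ell)>\ell$. Hence
$\ell_i\le2^{(NK+1)d_i+\kappa}$, and $d_{i+1}\le2^{CNKd_i}$ for $i\ge1$. Put
$a_i=2CNKd_i$. Since $2t\le2^t$ for positive integers $t$, we obtain
$a_{i+1}\le2^{a_i}$ for $i\ge1$. Proposition~\ref{prop:scales} gives
$a_{N+1}>n$, and therefore
\[
  \lg^{(N)}n\le a_1\le2C^2NK\le6C^2N\Delta/n.
\]
This proves \eqref{eq:lower-log}.

If $g$ grows exponentially, then \eqref{eq:scales} gives $d_{i+1}\le CNKd_i$ for
$i\ge1$. Thus $n/2<C(CNK)^N$, and $n^{1/N}\le2C^2NK\le6C^2N\Delta/n$. This
proves \eqref{eq:lower-power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Lemma~\ref{lem:test}, condition (b) means that $g$ is bounded. In that case,
Proposition~\ref{prop:positive} gives (a). Otherwise, \eqref{eq:lower-log}
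provides data for which $\dep_N(n)/n\to\infty$ at every fixed width $N$.
\end{proof}

\section{Upper bounds by nested checkpoints}
\label{sec:upper}

\subsection{Programs and jumps}

We describe the upper bounds by programs with comparisons. A \emph{program} has
a vector $X$ of real registers, initialized as an affine function of $x$, and a
fixed finite list of steps
\[
  \text{if }\varphi(X)\ge0\text{ then }X\leftarrow A(X)
  \text{ else }X\leftarrow A'(X).
\]
The maps $\varphi,A,A'$ are affine and may depend on the step. Boolean
combinations of boundedly many tests can be handled with flag registers, and a
fixed univariate CPwL function can be evaluated in boundedly many steps.
Emission is defined as for networks, with steps in place of layers, except that
we allow finitely many exceptional inputs. The following lemma is proved in
Appendix~\ref{app:compile}.

\begin{lemma}[Conversion to a network]
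\label{lem:compile}
If a program with $k$ registers and $t$ steps emits continuous functions
$f_0,\ldots,f_n:[0,1]\to\R^d$, then a ReLU network of width $O(k+d)$ and depth
$O(t)$ emits them on all of $[0,1]$.
\end{lemma}

For $x\notin2^{-n}\Z$, let $\xi_j$ be the fractional part of $2^jx$, and put
$v_j=G_{n-j}(\xi_j)$. By \eqref{eq:tent}, the state $U_j(x)$ is the pair
$(v_j(x),v_j(1-x))$, swapped when $j\ge1$ and the $j$-th digit of $x$ is $1$. By
running two copies, it is enough to produce $v_0,\ldots,v_n$ while reading the
digits of $x$ in order.

A \emph{jump} of length $k$ computes $v_j$ from $(\xi_j,v_{j+k})$ with boundedly
many registers. It can always be done in $O(k)$ steps. Indeed, we read $k$
digits from a copy of $\xi_j$ and push each digit $q$ onto a stack $t\in[0,1)$ by
$t\leftarrow(t+q)/2$. We then pop the digits by testing $t\ge\frac12$, and apply
the corresponding maps $\Theta_q$ to $(\xi_{j+k},v_{j+k})$.

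\begin{lemma}[Fast jumps]
\label{lem:jump}
If $r=0$ and $g$ is polynomially bounded, then a jump of length $k$ can be done
in $O(\lg k)$ steps.
\end{lemma}

\begin{proof}
Take $\pi$ and $J$ from Lemma~\ref{lem:growth}. Handling the first
$k\bmod\pi$ digits by an ordinary jump, we may assume that $\pi$ divides $k$. Let
$w$ be the word formed by the first $k$ digits of $\xi_j$, and divide it into
blocks of length $\pi$. Let
\[
  w'=u_1^{a_1}\cdots u_t^{a_t},
  \qquad|u_i|=\pi,\quad t\le J+2,
\]
be the prefix consisting of the first $J+2$ maximal runs of equal blocks, or all
of $w$ if there are fewer runs. If $w'\ne w$, then $w'$ has more than $J$ indices
with $q_{i+\pi}\ne q_i$. It is then not transient, so $T_{w'}=0$. In either case,
\begin{equation}
\label{eq:fast}
  (\xi_j,v_j)=\Theta_{w'}\bigl(\xi_{j+|w'|},\,v_{j+k}\bigr).
\end{equation}

We find the runs one at a time. The block $u$ at the current residual $\xi$ is
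identified by boundedly many comparisons. The program contains a subroutine for
each of the $2^\pi$ possible blocks, and a flag activates the correct one. For
$e=\lfloor\log_2k\rfloor,\ldots,0$, this subroutine tests whether
$\xi\in\psi_u^{2^e}([0,1])$ and at least $2^e$ blocks of $w$ remain unread. If so,
it replaces $\xi$ by $\psi_u^{-2^e}(\xi)$ and adds $2^e$ to a counter. This
computes all the $u_i$ and $a_i$, together with $\xi_{j+|w'|}$, in $O(\lg k)$
steps.

To evaluate \eqref{eq:fast}, we must apply boundedly many powers $\Theta_u^a$
with $a\le k$. Let $y_u$ be the fixed point of $\psi_u$. Choose a constant $a_*$
such that $\beta_u$ is affine on each of the at most two intervals into which
$y_u$ divides $\psi_u^{a_*}([0,1])$. The map $\psi_u$ sends each of these
intervals into itself. After $\min\{a,a_*\}$ single applications of $\Theta_u$,
the remaining applications are therefore iterates of one of two fixed affine
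maps, selected by a comparison with $y_u$. The $2^e$-th powers of these maps are
supplied as program coefficients. We apply them according to the binary digits
of the remaining count, which takes $O(\lg k)$ steps.
\end{proof}

\subsection{The checkpoint hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that jumps of length at most $k$ take $O(\mathsf c(k))$ steps. Choose
$1=k_0\le k_1\le\cdots\le k_h=n$, where $k_1,\ldots,k_{h-1}$ are powers of two.
Define
\[
  t_i(j)=\min\{n,\,k_i\lceil j/k_i\rceil\}\quad(0\le i<h),
  \qquad t_h(j)=n.
\]
Then $t_0(j)=j$ and $0\le t_{i+1}(j)-t_i(j)\le k_{i+1}$.

At time $j$, the program holds $\xi_j$ and the checkpoints $v_{t_i(j)}$ for
$0\le i\le h$. This uses $O(h)$ registers. The top checkpoint $v_n=G_0(\xi_n)$ is
computed once, in $O(n)$ steps. The others are computed at time $0$ and whenever
their index $t_i(j)$ changes, in the order $i=h-1,\ldots,0$. To compute
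checkpoint $i$, we advance a copy of $\xi_j$ to $\xi_{t_i(j)}$ and jump from
$v_{t_{i+1}(j)}$. At time $j$ we emit checkpoint $0$, which is $v_j$.

This schedule does not depend on $x$. At level $i$ there are $O(n/k_i)$ jumps,
and the advances have total length at most $n$. The number of steps is therefore
\begin{equation}
\label{eq:cost}
  O\Bigl(hn+n\sum_{i=0}^{h-1}\frac{\mathsf c(k_{i+1})}{k_i}\Bigr).
\end{equation}

For a general mask, take $\mathsf c(k)=k$, and for $1\le i<h$ let $k_i$ be the
largest power of two not exceeding $n^{i/h}$. Then \eqref{eq:cost} is
$O(hn^{1+1/h})$.

Under the hypotheses of Lemma~\ref{lem:jump}, take $\mathsf c(k)=\lg k$, and for
$1\le i<h$ let $k_i$ be the largest power of two not exceeding $\lg^{(h-i)}n$.
Each summand with $i\ge1$ is at most $2$, and the summand with $i=0$ is at most
$\lg^{(h)}n$. Since the states $U_j$ are continuous, Lemma~\ref{lem:compile}
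gives \eqref{eq:upper-power} and \eqref{eq:upper-log}.
\end{proof}

\section{Scalar masks and examples}
\label{sec:examples}

For scalar masks, the classical Sylvester resultant argument makes the criterion
explicit.

\begin{corollary}[Scalar masks]
\label{cor:scalar}
A nonzero scalar mask admits replay at fixed width and linear depth for all data
if and only if $A_0A_L\ne0$.
\end{corollary}

\begin{proof}
Identify $E$ with the space $\mathcal P_L$ of polynomials of degree less than
$L$, and put $a(t)=\sum_jA_jt^j$. The transition matrices are characterized by
\begin{equation}
\label{eq:symbol}
  a(t)v(t)=(T_0v)(t^2)+t\,(T_1v)(t^2).
\end{equation}

Suppose that $A_0A_L\ne0$. Write $a(t)=a_0(t^2)+ta_1(t^2)$, let
$f=\gcd(a_0,a_1)$ have degree $e$, and factor $a(t)=f(t^2)\tilde a(t)$. Since
$A_0\ne0$, the polynomials $\tilde a(t)$ and $\tilde a(-t)$ are coprime. By
\eqref{eq:symbol}, the kernel of $T_q$ consists of the polynomials
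$\tilde a(-t)u(t)$ with $\deg u<2e$, where $u$ is odd for $q=0$ and even for
$q=1$. Both kernels have dimension $e$. If $e=0$, both matrices are invertible.

If $e>0$, both ranges lie in $f\mathcal P_{L-e}$, and they equal this space by
dimension. On this space, \eqref{eq:symbol} gives $T_q(fv)=fT'_qv$, where
$T'_0,T'_1$ are the transition matrices of the symbol $\tilde a(t)f(t)$. This
symbol has degree $L-e\ge1$ and nonzero constant term. Since
$\rank T_{wq}=\rank T'_w$, induction on $L$ proves condition (b).

Conversely, suppose that $m:=\deg a<L$. The space $\mathcal P_m$ is invariant
under both matrices. The matrix $T_1$ lowers every degree that is at least $m$,
so $T_1^LE\subset\mathcal P_m$. On the other hand, $T_0^k(t^m)$ has degree
exactly $m$. Hence $\rank(T_0^kT_1^L)<\rank T_0^k$, and every word $0^k$ is
transient. The case $A_0=0$ follows by reflecting the window, which interchanges
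$T_0$ and $T_1$ up to a common conjugation.
\end{proof}

\begin{example}[The three regimes]
Let $L=1$, so that $T_q=A_q$. Each of the following masks has $r=0$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $A_0$ and $A_1$ are strictly upper triangular, all long products vanish.
Replay has linear depth at fixed width.
\item For the scalar operator $(Wf)(t)=\frac12f(2t)+B(t)$, the transient words
are the words $0^k$. The worst-case replay depth has order
$n\lg^{(\Theta(N))}n$.
\item For
\[
  A_0=\frac14\begin{bmatrix}1&1\\0&0\end{bmatrix},
  \qquad
  A_1=\frac14\begin{bmatrix}0&0\\1&0\end{bmatrix},
\]
the transient words are those without the factor $11$. Their number grows like
the Fibonacci numbers, and the worst-case replay depth has order
$n^{1+\Theta(1/N)}$.
\end{enumerate}
In (ii) and (iii), $W$ is a contraction in the uniform norm. Superlinear replay
depth thus occurs even for geometrically convergent cascades.
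\end{example}

\section{Conclusions}

A binary mask admits replay of all its affine cascades at fixed width and linear
depth exactly when its long transition products have constant rank. In that case
no memory beyond the residual point and the current state is needed. Otherwise,
no fixed number of additional real coordinates is sufficient. For the forcing of
Theorem~\ref{thm:lower}, linear depth requires width at least
$(1-o(1))\log^*n$. When the transient words grow exponentially, it requires width
at least $(1-o(1))\log n/\log\log n$. These bounds concern the ordered emission of
all states at fixed layers. The final iterate alone always has the linear-depth
realization of \cite{fold}.

Two quantitative questions remain. The first is the exact dependence on the mask
of the constant in the exponent $1+\Theta(1/N)$. The second is the order of the
replay depth when $g$ has unbounded polynomial growth and $r>0$. The fast jump
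does not apply there, because part of the state can survive every digit word.

\appendix

\section{Removing comparisons from a program}
\label{app:compile}

We prove Lemma~\ref{lem:compile}. The argument combines the median of shifted
copies used for approximation in \cite{lsyz} with one-sided extrapolation at a
corner, as in Harten's subcell resolution \cite{harten}.

\subsection{Exactness away from a finite set}

Extend the functions and the program to $[-1,2]$ by reflecting the input at $0$
and $1$. By induction over the steps, there is a finite set $\Sigma$, containing
$-1,0,1,2$ and the exceptional inputs, such that on each complementary interval
all registers are affine in $x$ and all tests have constant outcomes. In
particular, every $f_j$ is affine on these intervals.

Choose $\eta>0$ so that distinct points of $\Sigma$ are more than $40\eta$ apart.
Call an input \emph{safe} if its distance from $\Sigma$ is at least $\eta/2$. By
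compactness, there is $\mu>0$ such that, on safe inputs, every test value is
either nonnegative or at most $-\mu$.

For $m\ge0$, let $\clip(a;m)=\sigma(a+m)-\sigma(a-m)-m$, applied coordinatewise.
Replace each program step by
\[
  X\leftarrow A'(X)+\clip\bigl(A(X)-A'(X);\,M\sigma(\varphi(X)+\mu)\bigr).
\]
For sufficiently large $M$, this agrees with the original step on all safe
inputs. We obtain a network of width $O(k)$ and depth $O(t)$, emitting functions
$\tilde f_j$ that equal $f_j$ at every safe input.

\subsection{Exact repair}

For a scalar function $f$ and $\rho>0$, define
\[
  (\mathcal M_\rho f)(x)=\med\Bigl\{2f(x-\rho)-f(x-2\rho),\
  2f(x+\rho)-f(x+2\rho),\ \frac{f(x-\rho)+f(x+\rho)}2\Bigr\}.
\]
If $f$ is CPwL with at most one breakpoint in $[x-2\rho,x+2\rho]$, then
$(\mathcal M_\rho f)(x)=f(x)$. Indeed, this identity is preserved by adding
affine functions, multiplying by scalars, and reflecting about $x$. It therefore
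suffices to take $f(y)=\sigma(y-y_0)$ with $y_0\ge x$. In that case $f(x)=0$, the
first entry is zero, the second is nonpositive by convexity, and the third is
nonnegative.

For $x\in[0,1]$, the three choices $\rho=\eta,3\eta,9\eta$ use the twelve sample
points
\[
  x+i\eta,
  \qquad i\in\{\pm1,\pm2,\pm3,\pm6,\pm9,\pm18\}.
\]
At most one point of $\Sigma$ lies within $19\eta$ of $x$, and the samples are at
least $\eta$ apart. Hence at most one sample is unsafe, and at least two of the
three values $(\mathcal M_\rho\tilde f_j)(x)$ equal $f_j(x)$. Coordinatewise, we
conclude that
\[
  f_j(x)=\med\bigl\{(\mathcal M_\eta\tilde f_j)(x),\
  (\mathcal M_{3\eta}\tilde f_j)(x),\ (\mathcal M_{9\eta}\tilde f_j)(x)\bigr\}.
\]

Run twelve copies of the network in parallel, one at each sample point. At each
emission, insert a bounded number of layers that compute these medians while
carrying the copies unchanged. There are at most $t$ emissions, so the resulting
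network has width $O(k+d)$ and depth $O(t)$. \qed

\end{document}
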